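\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\def\E{\mathbb E}
\def\P{\mathbb P}
\def\R{\mathbb R}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\title{How Many Factors Does a Multi-way\\ Factorization Machine Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Multi-way Factorization Machine (MiFM) is a Bayesian regression model in which the coefficient of each interaction is a sum of $K$ products of real factors. We determine how large $K$ has to be, for every hypergraph of interactions and up to logarithmic factors. The answer is the least number $a$ of linearly independent families into which the interactions can be divided. If $K<a$, the posterior is inconsistent at almost every coefficient vector. With $D$ predictors and orders at most $d$, any $K\ge a(2+\log_2d)(1+\ln D)$ gives consistency at every coefficient vector and exact selection of the interactions at almost every one. The previous sufficient rank can exceed $a$ by a factor of $d$. A parity obstruction makes a logarithmic loss unavoidable, and we show that the exact rank is NP-hard to approximate within any constant factor. For designs with a constant column we also obtain a posterior contraction rate in growing dimension, at a rank within one logarithm of the smallest possible.
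\end{abstract}

\section{Introduction}
A regression function of $D$ predictors can contain exponentially many interactions, and any model that allows all of them must tie their coefficients together. Factorization Machines \citep{rendle2010factorization} do so by giving each predictor a vector of $K$ factors, from which the coefficient of every interaction is computed. The rank $K$ sets the cost of inference, and it also decides which regression functions can be learned at all. If it is too small, no amount of data removes the resulting bias.

The choice is most delicate when interactions of high and varying orders share the same factors, as in the shared-parameter model of \citet{blondel2016higher} and in the MiFM of \citet{yurochkin2017multi}. The latter authors place a prior on the hypergraph of interactions and apply the model to genetics and retail demand. They prove posterior consistency provided that $K$ is large enough to represent the true coefficients.

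Their sufficient value of $K$ comes from eliminating one predictor at a time. It is accurate for pairwise interactions, but it deteriorates in proportion to the order. For the $D$ interactions of order $D-1$ it equals $D-1$, whereas three factors turn out to be enough. Counting parameters does not settle the matter either. The factors are real and the $K$ summands carry no weights, so the model can fill an open set of coefficient vectors and still miss a whole orthant.

In this work we characterize the required rank for an arbitrary hypergraph. It is governed by the \emph{arboricity} $a$: the least number of classes into which the interactions can be split so that the indicator vectors in each class are linearly independent. This number can be computed in polynomial time. Beyond it, the order of the interactions matters only through its logarithm.

We make four contributions.
(i) We prove that $a$ factors are necessary, and $O(a\log d\log D)$ factors are sufficient, to represent every real coefficient vector exactly.
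(ii) We show that the same bounds locate the threshold for posterior consistency, and that above the upper bound the posterior identifies the hypergraph itself for almost all coefficients.
(iii) For designs with a constant column and $J$ interactions, we construct a factorization of rank $O(a\log J)$ with controlled entries, and deduce a contraction rate that allows the dimension and the orders to grow.
(iv) We show that a gap between the bounds is inherent: the rank can exceed $a$ by a factor of $\log_2D$, and no polynomial-time algorithm determines it within a constant factor unless $\mathrm P=\mathrm{NP}$.

Section \ref{bg} recalls the model and earlier results. Section \ref{rank} contains (i) and (ii), and Section \ref{high} contains (iii). Examples and the limits in (iv) are in Section \ref{ex}, and open questions are in Section \ref{dis}. The proofs are collected in the Supplement.

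\section{Background and related work}
\label{bg}
We identify an interaction $p\subset\{1,\ldots,D\}$ with its indicator vector in $\{0,1\}^D$. Its order is $|p|$, and $x^p=\prod_{i\in p}x_i$. Throughout, $A$ is a hypergraph of $J\ge1$ distinct nonempty interactions of orders at most $d$, and the data follow
\begin{equation}
\label{true}
y_n=f^*(x_n)+\xi_n,\qquad f^*(x)=\sum_{p\in A}\beta^*_p\,x^p,\qquad \xi_n\stackrel{iid}{\sim}\mathcal N(0,1),\quad n=1,\ldots,N,
\end{equation}
with noise independent of the predictors.

\subsection{Multi-way Factorization Machines}
The MiFM has an incidence matrix $Z\in\{0,1\}^{D\times M}$ with columns $Z_1,\ldots,Z_M$, and a factor matrix $V\in\R^{D\times K}$. Its mean response is
\begin{equation}
\label{mifm}
f(x)=\sum_{j=1}^M\beta_{Z_j}(V)\,x^{Z_j},\qquad \beta_p(V)=\sum_{k=1}^K\prod_{i\in p}v_{ik}.
\end{equation}
As in the consistency theorem of \citet{yurochkin2017multi}, linear terms count as interactions and the noise variance is known. Columns of $Z$ may repeat, and we assume $M\ge J$.

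Under the Finite Feature Model FFM$(\gamma_1,\gamma_2)$ of \citet{griffiths2005infinite}, each column of $Z$ draws a probability from Beta$(\gamma_1,\gamma_2)$ and includes each predictor independently with that probability. The factors are independent of $Z$, with
\begin{equation}
\label{prior}
v_{ik}\mid\mu_k,\lambda_k\sim\mathcal N(\mu_k,1/\lambda_k),\qquad \mu_k\sim\mathcal N(\mu_0,1/\gamma_0),\qquad \lambda_k\sim\Gamma(\alpha_0/2,\beta_0/2).
\end{equation}
For $B\subset A$ write $\beta_B(V)=(\beta_p(V))_{p\in B}$. The object of this paper is
\[
K^*(A)=\min\{K:\ \beta_A\text{ maps }\R^{D\times K}\text{ onto }\R^A\}.
\]

\subsection{Known bounds on the rank}
The elimination argument of \citet{yurochkin2017multi} bounds $K^*$ by the \emph{degeneracy} of $A$. This is the maximum, over nonempty $B\subset A$, of the smallest positive degree of a predictor in $B$. We know of no better published bound for a general hypergraph.

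The dimension of the image of $\beta_A$ is a question about secant varieties of toric varieties. \citet{draisma2008tropical} and \citet{sturmfels2006combinatorial} bound such dimensions from below using polyhedral partitions of the exponent vectors. \citet{mohammadi2025terracini} compare them with the upper bound given by matroid union, and \citet{cruickshank2023identifiability} study them as a rigidity problem for hypergraphs. When the summands may be multiplied by arbitrary real weights, doubling a rank of full dimension reaches every vector \citep{blekherman2015maximum}. That argument subtracts one sum from another, which \eqref{mifm} does not permit. Section \ref{ex} gives a hypergraph whose image has full dimension at $K=1$ although $K^*\ge\log_2(D+1)$.

\section{The rank of a hypergraph of interactions}
\label{rank}
We first describe two obstructions to representing all coefficients. We then show that, up to logarithmic factors, there are no others.

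\subsection{Arboricity and critical number}
For $B\subset A$ let $r(B)$ be the dimension of the real linear span of $B$. Call $B$ \emph{independent} if $r(B)=|B|$.
\begin{defn}
The \emph{arboricity} $a=a(A)$ is the least number of independent sets that partition $A$. The \emph{critical number} $c=c(A)$ is the least number of sets $U_1,\ldots,U_c\subset\{1,\ldots,D\}$ such that every $p\in A$ meets some $U_k$ in an odd number of predictors.
\end{defn}
By the matroid partition theorem of \citet{edmonds1965minimum}, $a$ is computable in polynomial time and
\begin{equation}
\label{edmonds}
a=\max_{\emptyset\ne B\subset A}\big\lceil |B|/r(B)\big\rceil .
\end{equation}
In particular $J\le aD$. The number $c$ is the critical exponent of \citet{crapo1970foundations} for $A$ viewed over $\mathbb F_2$.

One column of $V$ moves $\beta_B(V)$ in at most $r(B)$ directions, so $a$ columns are needed. A summand of $\beta_p(V)$ is negative only if an odd number of its factors are, so $c$ columns are needed to make all coefficients negative.

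\subsection{Representing arbitrary coefficients}
An arbitrary partition into independent sets does not give a factorization, because the columns that fit one class disturb all the others. The disturbance can be made negligible if the class is separated from the others by a hyperplane. Such a class always exists, and it can be taken of the largest possible size.
\begin{lem}
\label{cut}
Every nonempty $B\subset A$ contains an independent set $I$ with $|I|=r(B)$ for which some $\theta\in\mathbb Z^D$ satisfies $\theta\cdot p>0$ for $p\in I$ and $\theta\cdot p<0$ for $p\in B\setminus I$.
\end{lem}
Removing such sets repeatedly exhausts $A$ in at most $T$ steps, where $T=1$ if $a=1$ and $T=\lfloor a+a\ln(J/a)\rfloor$ otherwise. Each step costs a few columns, which supply both signs. Define
\begin{equation}
\label{kbar}
\bar K=T\,\big(1+\min\{c,\ 1+\lfloor\log_2d\rfloor\}\big)\ \le\ a\,(2+\log_2d)(1+\ln D).
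\end{equation}
\begin{thm}
\label{th1}
Every hypergraph $A$ satisfies $\max\{a,c\}\le K^*(A)\le\bar K$. More precisely:
\begin{enumerate}
\item[(a)] If $K\ge\bar K$, every $b\in\R^A$ equals $\beta_A(V)$ for some $V$ at which the differential of $\beta_A$ is surjective.
\item[(b)] If $K<a$, the closure of the image of $\beta_A$ has Lebesgue measure zero.
\item[(c)] If $K<c$, that closure contains no vector with all entries negative.
\end{enumerate}
\end{thm}
The pieces are combined by rescaling the factors along $\theta$. This device underlies the tropical bound of \citet{draisma2008tropical} and the patchworking method of \citet{viro1984gluing}. What we add is a partition that works for every hypergraph, and a way to obtain exact real solutions from it for all right-hand sides.

\subsection{Posterior consistency and selection}
Here $D$, $M$ and $K$ are fixed, and the $x_n$ are i.i.d.\ from a Lebesgue density with bounded support. Let $P_f$ be the law of $(x_1,y_1)$ under the mean response $f$. The posterior is \emph{consistent at} $\beta^*$ if the posterior mass of every weak neighborhood of $P_{f^*}$ tends to one almost surely.

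We only require that the prior give every incidence matrix positive probability, and that $V$ be independent of $Z$ with a positive Lebesgue density. This covers \eqref{prior} together with the FFM or its extension FFM$_\alpha$ from \citet{yurochkin2017multi}.
\begin{thm}
\label{th2}
(a) If $K\ge\bar K$, the posterior is consistent at every $\beta^*\in\R^A$. Moreover, for Lebesgue-almost every $\beta^*$,
\[
\Pi\big(\{Z_1,\ldots,Z_M\}=A\ \big|\ (x_n,y_n)_{n=1}^N\big)\to1\quad\text{almost surely.}
\]
(b) If $K<a$, then for almost every $\beta^*$ some weak neighborhood of $P_{f^*}$ has posterior mass zero for all $N$. If $K<c$, the same holds for every $\beta^*$ with all entries negative.
\end{thm}
\citet{yurochkin2017multi} select interactions by thresholding their marginal posterior probabilities. Part (a) shows that, for almost all coefficients, this rule eventually returns exactly $A$. Part (b) holds for every finite $M$, so extra columns in $Z$ cannot make up for too few factors.

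\section{Growing dimension: the MiFM with a constant predictor}
\label{high}
The proof of Theorem \ref{th1} gives no useful bound on the size of the factors. This is harmless in fixed dimension, but a rate in growing dimension requires factors that the prior can reach. We obtain them when the design includes a constant predictor $x_0\equiv1$.

The model is unchanged except that $Z$ and $V$ have one more row. Adding predictor $0$ to an interaction leaves its monomial the same and multiplies its $k$-th summand by $v_{0k}$. This removes the parity obstruction. The arboricity obstruction remains: the first assertion of Theorem \ref{th2}(b) still holds when $K<a/2$ (see Section \ref{supp_post}).

\paragraph{A factorization with controlled entries}
Around a vector of signs $u\in\{\pm1\}^D$, the derivative of $\prod_{i\in p}u_ie^{t\theta_i}$ at $t=0$ is $u^p\,(\theta\cdot p)$. Few sign vectors suffice for these derivatives to span $\R^A$, with a bound on the conditioning.
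\begin{lem}
\label{stable}
Let $K_0=\lceil16a\ln(2J)\rceil$. There are $u_1,\ldots,u_{K_0}\in\{\pm1\}^D$ and $W\ge1$, with $\ln W=O(\ln(2r(A))\ln(2Jd))$, such that every $b\in\R^A$ can be written as
\[
b_p=\sum_{k=1}^{K_0}u_k^p\,(\theta_k\cdot p)\quad(p\in A),\qquad\text{where }\sum_k\|\theta_k\|^2\le W\|b\|^2 .
\]
\end{lem}
The proof uses a regularized form of the scaling of \citet{barthe1998reverse} and \citet{forster2002linear}. Integrality of the incidence vectors keeps the scaling weights quasi-polynomial. Each derivative is then approximated by a difference of two summands, as \citet{bubeck2020network} do for neural networks.

\paragraph{Contraction rate}
Now $D$, $A$, $M$ and $K$ may all depend on $N$. The design points $x_n\in[-1,1]^D$ are fixed, and $\|g\|_N^2=N^{-1}\sum_ng(x_n)^2$. Let $s$ be the number of predictors that occur in $A$. We use the prior \eqref{prior} with fixed hyperparameters, and $Z\sim\text{FFM}(1,(D+1)^2)$ on $D+1$ rows.
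\begin{thm}
\label{th3}
Suppose that $|\beta^*_p|\le1$ for all $p$, that $J\le M\le N$, and that $K\ge35\,a\ln(2J)$. Put
\[
\epsilon_N^2=\frac{Md\ln(D+1)+Ks\ln^2(NKs)}{N}.
\]
For a constant $C$ depending only on the hyperparameters, $\Pi(\|f-f^*\|_N>C\epsilon_N\mid y_1,\ldots,y_N)\to0$ in probability as $N\to\infty$.
\end{thm}
The first term is the usual price of choosing $M$ monomials of order at most $d$. The second is the price of the factorization. If $as=O(J)$, $M=O(J)$ and $K=O(a\ln 2J)$, then $\epsilon_N^2=O\big(J(d\ln(D+1)+\ln^3N)/N\big)$. In that case the factorization adds only a polylogarithmic cost per interaction, whatever the order.

\section{Examples and limits}
\label{ex}
\subsection{Comparison with the elimination bound}
A subfamily of $A$ on $n$ predictors has at most $an$ members, so the degeneracy is at most $da$. Table \ref{tab} shows that the factor $d$ does occur.

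\begin{table}[ht]
\caption{The elimination bound and the true rank}
\label{tab}
\centering
\begin{tabular}{lccc}
\toprule
Hypergraph & $a$ & Degeneracy & $K^*$\\
\midrule
All sets of order $D-1$ & $1$ & $D-1$ & at most $3$\\
All sets of order $d$, $2\le d<D$ & $\lceil J/D\rceil$ & $dJ/D$ & $O((J/D)\log d\log D)$\\
Simplex code, $D=2^m-1$ & $1$ & $2^{m-1}$ & $m$ or $m+1$\\
\bottomrule
\end{tabular}
\end{table}

All three hypergraphs are regular, so the degeneracy is the common degree. In the first, the incidence matrix is nonsingular, and the sets $\{1\}$ and $\{2\}$ show that $c\le2$. In the second, $r(A)=D$. Applying a random permutation of the predictors to a basis gives a basis that contains $|B|D/J$ members of $B$ on average. Hence $r(B)\ge|B|D/J$, and \eqref{edmonds} gives $a$.

In the third, $m\ge2$ and the predictors are the nonzero vectors $z\in\mathbb F_2^m$. Each $w\ne0$ gives the interaction $p_w=\{z:z\cdot w=1\}$. The Gram matrix $2^{m-2}(\mathrm{Id}+\mathbf 1\mathbf 1^\top)$ is nonsingular, so $a=1$. The parity of $|p_w\cap U|$ is the linear form $w\cdot\sum_{z\in U}z$. Fewer than $m$ linear forms have a common nonzero root, while the $m$ coordinate forms do not, so $c=m$.

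\subsection{The gap cannot be closed by an efficient formula}
The simplex code has $K^*/a\ge\log_2(D+1)=1+\log_2d$, so every upper bound in terms of $a$ loses a logarithm. One might look for a finer invariant that is still easy to compute. The next result limits what it could achieve.
\begin{thm}
\label{th4}
Approximating $K^*(A)$ within any constant factor is NP-hard, even when $a=1$. For every $\delta\in(0,1/4)$, no polynomial-time algorithm approximates it within $(\log D)^{1/4-\delta}$ unless $\mathrm{NP}\subset\mathrm{BPTIME}(2^{(\log n)^{O(1)}})$. Both statements also hold for the least $K$ at which the posterior is consistent at every $\beta^*$.
\end{thm}
In the other direction, Theorem \ref{th1} gives an $O(\log^2D)$ approximation in polynomial time.

\section{Discussion}
\label{dis}
We have shown that the rank a MiFM needs is, up to logarithmic factors, the largest number of interactions per linear dimension in any part of the true hypergraph. High order alone is cheap. What forces a large rank is linear dependence among the interactions.

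Three questions remain open. First, our bounds do not match within a constant factor. We conjecture that $K^*$ is of order $a+c$, which is compatible with Theorem \ref{th4} because $c$ is itself hard to approximate. Second, Theorem \ref{th3} uses the constant predictor, and we do not know whether a comparable rate holds without it at a comparable rank. Third, our statistical results concern the exact posterior and give no bound on the mixing time of a sampler.

\appendix
\section{Supplementary material}
We prove the rank bounds first and then their consequences in fixed dimension. The controlled factorization, the contraction rate and the hardness reduction follow.

\subsection{Proof of the Rank Theorem \ref{th1}}
\begin{proof}[Proof of Lemma \ref{cut}]
For $I\subset B$ consider the open cone
\[
C_I=\{\theta\in\R^D:\ \theta\cdot p>0\text{ for }p\in I,\ \ \theta\cdot p<0\text{ for }p\in B\setminus I\}.
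\]
The cone $C_\emptyset$ contains $-\mathbf 1$. Choose an independent $I$ of largest size with $C_I\neq\emptyset$, and suppose $|I|<r(B)$.

The closure of $C_I$ is a full-dimensional polyhedral cone. Let $B_0\subset B$ index its facets. The largest linear subspace in this cone is $B^\perp$. The facet inequalities define the same cone, so this subspace also equals $B_0^\perp$. Thus $B_0$ and $B$ have the same span, and some $p\in B_0$ lies outside the span of $I$.

Distinct nonzero vectors in $\{0,1\}^D$ are not proportional, so the hyperplanes $q^\perp$, $q\in B$, are distinct. The facet in $p^\perp$ therefore contains a point on none of the other hyperplanes. Adding a small positive multiple of $p$ to this point gives a point of $C_{I\cup\{p\}}$, which contradicts the choice of $I$. Hence $|I|=r(B)$. Finally, a nonempty open cone contains an integer vector.
\end{proof}

Call $V\in\R^{D\times k}$ a \emph{seed of width $k$} for $B$ if $\beta_B(V)=0$ and the differential of $\beta_B$ at $V$ is surjective. We construct seeds for independent sets and then combine them.

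\begin{lem}
\label{indep}
A nonempty independent set $I\subset A$ has a seed of width $c(I)+1$, and $c(I)\le\min\{c,\,1+\lfloor\log_2d\rfloor\}$.
\end{lem}
\begin{proof}
Let $U_1,\ldots,U_{c(I)}$ be as in the definition of $c(I)$, and put $U_0=\emptyset$. Let $u_k\in\{\pm1\}^D$ be negative exactly on $U_k$. For each $p\in I$, both signs occur among $u_0^p,\ldots,u_{c(I)}^p$. So there are numbers $m_{pk}>0$ with $\sum_ku_k^pm_{pk}=0$. By independence, there are $\theta_k\in\R^D$ with $\theta_k\cdot p=\ln m_{pk}$ for all $p\in I$.

Set $v_{ik}=u_{ki}e^{\theta_{ki}}$. Then $\beta_I(V)=0$. The derivative with respect to $\theta_0$ is $h\mapsto(m_{p0}\,h\cdot p)_{p\in I}$, which is surjective by independence.

Clearly $c(I)\le c$. For the other bound put $\ell=1+\lfloor\log_2d\rfloor$, so that $2^\ell>d$. It suffices to find labels $z_i\in\mathbb F_2^\ell$ with $\sum_{i\in p}z_i\ne0$ for all $p\in I$, because we can then take $U_k=\{i:z_{ik}=1\}$.

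We use induction on $|I|$. An independent set involves at least $|I|$ predictors and has at most $d|I|$ incidences. So some predictor $i$ lies in at least one and at most $d$ of its members. Choose labels that work for the members avoiding $i$. Each member containing $i$ forbids one value of $z_i$, and a permitted value remains.
\end{proof}

\begin{lem}
\label{glue}
Suppose that $I$ and $B$ have seeds of widths $k$ and $k'$. Suppose also that some $\theta\in\mathbb Z^D$ has $\theta\cdot p>0$ on $I$ and $\theta\cdot p<0$ on $B$. Then $I\cup B$ has a seed of width $k+k'$.
\end{lem}
\begin{proof}
For $V\in\R^{D\times k}$, $V'\in\R^{D\times k'}$ and $t\in\R$ define the polynomial map
\[
F_p(V,V',t)=\begin{cases}\beta_p(V)+t^{\theta\cdot p}\,\beta_p(V'),&p\in I,\\[2pt] t^{-\theta\cdot p}\,\beta_p(V)+\beta_p(V'),&p\in B.\end{cases}
\]
At $t=0$ it equals $(\beta_I(V),\beta_B(V'))$. This vanishes at the pair of seeds, where its differential in $(V,V')$ is surjective. By the implicit function theorem, for some small $t>0$ the map $F(\cdot,\cdot,t)$ has a zero at which its differential is surjective.

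Fix this $t$, and let $V_t$ be $V$ with row $i$ multiplied by $t^{-\theta_i}$. Then
\[
\beta_p([V_t\ \,V'])=t^{-\theta\cdot p}\beta_p(V)+\beta_p(V').
\]
This is $t^{-\theta\cdot p}F_p$ for $p\in I$ and $F_p$ for $p\in B$. So $\beta_{I\cup B}$ and $F(\cdot,\cdot,t)$ differ by invertible linear changes of variables in the domain and the range, and $\beta_{I\cup B}$ has a seed.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
(a) Put $B_0=A$. While $B_{j-1}\ne\emptyset$, let $I_j\subset B_{j-1}$ be given by Lemma \ref{cut} and put $B_j=B_{j-1}\setminus I_j$. By \eqref{edmonds}, $|I_j|=r(B_{j-1})\ge|B_{j-1}|/a$. Hence $|B_j|\le J(1-1/a)^j$.

We count the steps as for greedy set cover. If $a=1$ there is one step. If $J=a$ there are at most $a$. Otherwise, $j=\lceil a\ln(J/a)\rceil$ gives $|B_j|<Je^{-j/a}\le a$, and at most $a-1$ further steps follow. In every case there are at most $T$ steps.

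Each $I_j$ has a seed by Lemma \ref{indep}. Applying Lemma \ref{glue} to $I_j$ and $B_j$, from the last step back to the first, gives a seed for $A$ of width at most $\bar K$. Appending zero columns gives a seed $V^0$ of width $K$.

The differential of $\beta_A$ is surjective on a neighborhood of $V^0$, and the image of this neighborhood contains a ball around $0$. Given $b\in\R^A$, the vector $(t^{-|p|}b_p)_{p\in A}$ lies in that ball for large $t$. It therefore equals $\beta_A(V)$ for some $V$ with surjective differential. Since $\beta_p(tV)=t^{|p|}\beta_p(V)$ identically, $\beta_A(tV)=b$ and the differential at $tV$ is surjective.

(b) By \eqref{edmonds}, some $B\subset A$ has $Kr(B)<|B|$. At a vector $v$ with nonzero entries, the Jacobian of $v\mapsto(v^p)_{p\in B}$ is the incidence matrix of $B$ with rows and columns rescaled. Its rank is $r(B)$ there, and by continuity at most $r(B)$ everywhere. So the differential of $\beta_B$ has rank less than $|B|$, and that of $\beta_A$ is nowhere surjective.

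By Sard's theorem the image of $\beta_A$ is null. It is semialgebraic, so it has dimension less than $J$, and so does its closure.

(c) Given $V$, put $U_k=\{i:v_{ik}<0\}$. Since $K<c$, some $p\in A$ meets every $U_k$ in an even number of predictors, and then $\beta_p(V)\ge0$. The image thus misses the open negative orthant, and so does its closure.
\end{proof}

\subsection{Proof of the Consistency Theorem \ref{th2}}
\label{supp_post}
We identify a multilinear polynomial with its coefficient vector. If $n_p$ columns of $Z$ equal $p$, the coefficient of $x^p$ in \eqref{mifm} is $n_p\beta_p(V)$. Fix a matrix $Z^0$ whose set of columns is $A$, with multiplicities $n^0_p\ge1$.

\paragraph{Consistency}
The theorem of \citet{schwartz1965bayes} states that the posterior is weakly consistent if the prior gives positive mass to every Kullback--Leibler neighborhood of the truth. Here $\mathrm{KL}(P_{f^*}\|P_f)=\frac12\E(f(x_1)-f^*(x_1))^2$. For $Z=Z^0$ this is continuous in $V$. It vanishes at some $V$, by Theorem \ref{th1}(a) with $b_p=\beta^*_p/n_p^0$. The condition follows from our assumptions on the prior.

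\paragraph{Selection}
We use the martingale argument of \citet{doob1949application}. Let $E$ be the set of polynomials whose nonzero coefficients are exactly those indexed by $A$. Every $\beta_p(V)$ is a nonzero polynomial in $V$, so it is nonzero almost surely. The events $\{f\in E\}$ and $\{\{Z_1,\ldots,Z_M\}=A\}$ therefore agree almost surely under the prior, and hence under every posterior.

Because $x_1$ has a density, the monomials have a nonsingular Gram matrix. Least squares on all monomials thus recovers $f$ almost surely from the infinite sample. By martingale convergence, $\Pi(E\mid(x_n,y_n)_{n=1}^N)\to1_E(f)$ almost surely under the joint law of $f$ and the data. So the asserted convergence holds for every $f^*\in E$ outside a Borel set $E_0$ of prior probability zero.

Suppose that $E_0\subset\R^A$ had positive Lebesgue measure, and let $b$ be a density point of it. By Theorem \ref{th1}(a), the map $V\mapsto(n^0_p\beta_p(V))_{p\in A}$ is a submersion at some preimage of $b$. In suitable local coordinates it is a projection, so the preimage of $E_0$ has positive Lebesgue measure. Then $E_0$ has positive prior probability, a contradiction.

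\paragraph{Inconsistency}
There are finitely many vectors of multiplicities $(n_p)_{p\in A}$. If $K<a$, Theorem \ref{th1}(b) therefore shows that almost every $f^*$ lies outside the closure of the set of model polynomials. If $K<c$, every model polynomial has a nonnegative coefficient on $A$, which gives the same conclusion for negative $\beta^*$.

It remains to show that weak convergence $P_{f_m}\to P_{f^*}$ forces $f_m\to f^*$ coefficientwise. Weak convergence makes the laws of $f_m(x_1)$ tight. If $\|f_m\|\to\infty$ along a subsequence, then along a further one $f_m/\|f_m\|\to g\ne0$. Since $g(x_1)\ne0$ almost surely, $|f_m(x_1)|\to\infty$ almost surely, contrary to tightness. So the $f_m$ are bounded. Every limit point $g$ has $P_g=P_{f^*}$ and hence equals $f^*$.

The weak topology is metrizable, so some weak neighborhood of $P_{f^*}$ contains no distribution of the model. \qed

\paragraph{With a constant predictor}
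The coefficient of $x^p$ becomes $\sum_k(n_p+n'_pv_{0k})\prod_{i\in p}v_{ik}$, where $n'_p$ counts the columns equal to $p\cup\{0\}$. On $B\subset A$, each column of $V$ now contributes at most $r(B)+1\le2r(B)$ to the rank of the differential. If $2K<a$, the proof of Theorem \ref{th1}(b) and the inconsistency argument above apply as before.

\subsection{Proof of Lemma \ref{stable}}
\paragraph{Choosing weights}
Put $Q=2Jd$, $L=8Q^4$, $m_0=1+\lfloor\log_{4/3}r(A)\rfloor$ and $W=L^{m_0+1}$. For $w\in[1,W]^A$ let
\[
G=\mathrm{Id}+\sum_{p\in A}w_p\,pp^\top,\qquad \tau_p=w_p\,p^\top G^{-1}p .
\]
Choose $w$ to minimize $\ln\det G-\frac1{2a}\sum_p\ln w_p$ over this box. The derivative in $\ln w_p$ is $\tau_p-\frac1{2a}$, so
\begin{equation}
\label{kkt}
\tau_p\ge\tfrac1{2a}\ \text{ if }w_p<W,\qquad \tau_p\le\tfrac1{2a}\ \text{ if }w_p>1.
\end{equation}
We claim that no weight reaches $W$. For $m\ge0$ put $B_m=\{p:w_p>L^m\}$, $r_m=r(B_m)$ and $G_m=\sum_{p\in B_m}w_ppp^\top$. We have $G\preceq G_m+QL^m\,\mathrm{Id}$. Using \eqref{edmonds} and \eqref{kkt},
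\begin{equation}
\label{trace}
\frac{r_m}2\ \ge\ \frac{|B_m|}{2a}\ \ge\ \sum_{p\in B_m}\tau_p\ =\ \tr(G^{-1}G_m)\ \ge\ \sum_i\frac{\lambda_i(G_m)}{\lambda_i(G_m)+QL^m},
\end{equation}
where the $\lambda_i(G_m)$ are the eigenvalues of $G_m$.

The integer matrix $H=\sum_{p\in B_{m+1}}pp^\top$ has $r_{m+1}$ nonzero eigenvalues, each at most $Q$. Up to sign their product is a coefficient of the characteristic polynomial, so it is at least $1$. If $n$ of them are below $Q^{-3}$, then $1\le Q^{-3n}Q^{r_{m+1}-n}$, and so $n\le r_{m+1}/4$.

Since $G_m\succeq L^{m+1}H$, at least $\frac34r_{m+1}$ eigenvalues of $G_m$ are at least $L^{m+1}Q^{-3}=8QL^m$. Now \eqref{trace} gives $\frac12r_m\ge\frac89\cdot\frac34r_{m+1}$, that is, $r_{m+1}\le\frac34r_m$. Hence $r_{m_0}=0$ and all weights are at most $L^{m_0}<W$. By \eqref{kkt}, $\tau_p\ge\frac1{2a}$ for every $p$.

\paragraph{Choosing signs}
Let $\mathbf A$ be the $J\times D$ matrix with rows $p\in A$. Put $\Omega=\diag(\sqrt{w_p})$ and $P=\Omega\mathbf AG^{-1}\mathbf A^\top\Omega$. Then $0\preceq P\preceq\mathrm{Id}$ and $P_{pp}=\tau_p$.

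Draw the $u_k$ independently and uniformly from $\{\pm1\}^D$, and put $S_k=\diag(u_k^p)_{p\in A}$. For $p\ne q$ we have $\E\,u_k^pu_k^q=0$. Therefore $\E\,S_kPS_k=\diag(\tau_p)\succeq\frac1{2a}\mathrm{Id}$.

We use the matrix Chernoff bound \citep[Theorem 1.1]{tropp2012user}. If $X_k$ are independent $J\times J$ matrices with $0\preceq X_k\preceq\mathrm{Id}$, and $\mu=\lambda_{\min}(\sum_k\E X_k)$, then $\P(\lambda_{\min}(\sum_kX_k)\le\mu/2)\le Je^{-\mu/8}$. Here $\mu\ge K_0/(2a)\ge8\ln(2J)$. So some choice of signs has $\sum_kS_kPS_k\succeq\mathrm{Id}$.

Since $G^{-1}\preceq\mathrm{Id}$ and $\Omega$ commutes with $S_k$, it follows that
\[
\sum_kS_k\mathbf A\mathbf A^\top S_k\ \succeq\ \Omega^{-2}\ \succeq\ W^{-1}\mathrm{Id}.
\]
The system $\sum_kS_k\mathbf A\theta_k=b$ is therefore solvable, and its solution of least norm satisfies the stated bound. \qed

\subsection{Proof of the Contraction Theorem \ref{th3}}
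Write $D'=D+1$ and $\Lambda=N\epsilon_N^2$. Note that $\Lambda\ge\ln^2N\to\infty$ and $\Lambda\ge M\ln D'$. Constants below depend only on the hyperparameters. After the prior mass is bounded, the argument is the standard one \citep[cf.][]{ghosal2017fundamentals}.

\paragraph{An approximating parameter}
Let $Z^0$ have the columns $p\cup\{0\}$, $p\in A$, with multiplicities $n_p\ge1$. Apply Lemma \ref{stable} to $b_p=\beta^*_p/n_p$, so that $\sum_k\|\theta_k\|^2\le WJ$. Put $R=NMdWJ$.

For each $k\le K_0$ give $V^0$ two columns. The first has entry $R$ in row $0$ and $u_{ki}e^{\theta_{ki}/R}$ in row $i$. The second has entry $-R$ in row $0$ and $u_{ki}$ in row $i$. This is possible because $2K_0\le35a\ln(2J)\le K$. Set the remaining columns to zero.

We have $|\theta_k\cdot p|\le R$, and $|e^t-1-t|\le t^2$ for $|t|\le1$. Hence
\[
|\beta_{p\cup\{0\}}(V^0)-b_p|\le\sum_k\frac{(\theta_k\cdot p)^2}{R}\le\frac1{NM}.
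\]
Let $\eta=1/(NMKdR)$. Let $\mathcal B$ be the event that $Z=Z^0$ and that $|v_{ik}-v^0_{ik}|\le\eta$ in row $0$ and in the $s$ rows used by $A$. On $\mathcal B$, entries in row $0$ are at most $2R$ in absolute value, and entries in those $s$ rows are at most $e^{2/d}$. Each of the $MK$ products in \eqref{mifm} thus differs from its value at $V^0$ by at most $2e^2(d+1)R\eta$. So $\max_n|f(x_n)-f^*(x_n)|\le31/N$ on $\mathcal B$.

\paragraph{Prior mass}
With $\gamma_2=D'^2$, a column of $Z$ equals a given set of size $m$ with probability
\begin{equation}
\label{column}
\frac{\gamma_2\,m!}{(\gamma_2+D')(\gamma_2+D'-1)\cdots(\gamma_2+D'-m)}\ \ge\ \tfrac12(2\gamma_2)^{-m}.
\end{equation}
Hence $\Pi(Z=Z^0)\ge e^{-O(Md\ln D')}$.

For a constant $\kappa>0$, the event $\{R^{-2}\le\lambda_k\le2R^{-2},\ |\mu_k|\le1\}$ has probability at least $\kappa R^{-\alpha_0}$. On this event the conditional density of $v_{ik}$ is at least $\kappa/R$ on $[-2R,2R]$. So the condition on $V$ has probability at least $(\kappa R^{-\alpha_0})^K(\kappa\eta/R)^{K(s+1)}$.

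Since $r(A)\le s$, $d\le s$ and $J\le M\le N$, Lemma \ref{stable} gives $\ln(R/\eta)=O(\ln^2(NKs))$. Altogether $\Pi(\mathcal B)\ge e^{-O(\Lambda)}$.

Put $\Delta=(f(x_n)-f^*(x_n))_{n\le N}$. The likelihood ratio is $\ell(f)=\exp(\xi\cdot\Delta-\|\Delta\|^2/2)$. With probability tending to one $\|\xi\|\le2\sqrt N$, and then $\ell$ is bounded below on $\mathcal B$ by an absolute constant. On that event,
\begin{equation}
\label{den}
\int\ell\,d\Pi\ge e^{-C_1\Lambda}.
\end{equation}

\paragraph{Large incidence matrices}
Let $|Z|$ be the number of ones in $Z$. By the exact expression in \eqref{column}, a column has $m$ ones with probability at most $D'^{-m}$. Therefore $\E D'^{|Z|/2}\le4^M\le e^{2\Lambda}$.

For $t=\lceil2(C_1+4)\Lambda/\ln D'\rceil$ this gives $\Pi(|Z|>t)\le e^{-(C_1+2)\Lambda}$. Since $\E\,\ell(f)=1$ for each $f$, Markov's inequality shows that $\int_{|Z|>t}\ell\,d\Pi\le e^{-(C_1+1)\Lambda}$ with probability at least $1-e^{-\Lambda}$.

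\paragraph{Small incidence matrices}
At most $2^{M+t}D'^t\le e^{C_2\Lambda}$ matrices have $|Z|\le t$. For each of them, $\Delta$ lies in a fixed subspace of dimension at most $M+1$. Let $\xi_Z$ be the projection of $\xi$ on that subspace. Since $\E e^{\|\xi_Z\|^2/4}\le2^{(M+1)/2}$, a union bound gives $\max_{|Z|\le t}\|\xi_Z\|^2\le C_3\Lambda$ with probability at least $1-e^{-\Lambda}$.

On that event, $|Z|\le t$ implies
\[
\ln\ell(f)\le\|\xi_Z\|^2-\|\Delta\|^2/4\le C_3\Lambda-N\|f-f^*\|_N^2/4 .
\]
Take $C^2=4(C_1+C_3+1)$. Then $\ell(f)\le e^{-(C_1+1)\Lambda}$ whenever $|Z|\le t$ and $\|f-f^*\|_N>C\epsilon_N$. Combining the two cases with \eqref{den}, the posterior probability in the theorem is at most $2e^{-\Lambda}$, with probability tending to one. \qed

\subsection{Proof of the Hardness Theorem \ref{th4}}
We use two results on the chromatic number $\chi$ of a graph with $n$ vertices. For every $\gamma>0$, approximating $\chi$ within $n^{1-\gamma}$ is NP-hard \citep{zuckerman2007linear}. For every $\gamma>0$, no polynomial-time algorithm approximates $\chi$ within $n/2^{(\log n)^{3/4+\gamma}}$ unless $\mathrm{NP}\subset\mathrm{BPTIME}(2^{(\log n)^{O(1)}})$ \citep{khot2006better}.

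Take a graph with at least one edge. Introduce one predictor for each vertex and one for each edge, so that $D\le n^2$. Regard each predictor $z$ as a set of one or two vertices. For each edge $e$, define the interaction
\[
p_e=\{z:\ |z\cap e|\text{ is odd}\}.
\]

For an edge $e'=\{i,j\}$, the linear form $p\mapsto p_{\{i\}}+p_{\{j\}}-p_{\{i,j\}}$ in the coordinates of $p$ equals $2$ at the interaction of $e'$ and $0$ at every other interaction. So the interactions are independent and $a=1$.

For a set $U$ of predictors, let $U'$ be the symmetric difference of its members. Then $|p_e\cap U|$ is odd exactly when $e$ has one endpoint in $U'$. Every set of vertices arises as some $U'$. So $c$ is the least number of cuts that cover all edges. Covering the edges by $k$ cuts is the same as properly coloring the vertices by $\{0,1\}^k$, and hence $c=\lceil\log_2\chi\rceil$.

By Theorems \ref{th1} and \ref{th2}, both $K^*$ and the least rank consistent at every $\beta^*$ lie in $\{c,c+1\}$. An approximation of either within a factor $\rho\ge1$ therefore gives a number $t$ with $\chi\le2^t\le(4\chi)^\rho$. Then
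\[
\chi\ \le\ \min\{n,2^t\}\ \le\ n^{1-1/\rho}\,2^{t/\rho}\ \le\ 4n^{1-1/\rho}\chi .
\]
For constant $\rho$ and large $n$, this approximates $\chi$ within $n^{1-1/(2\rho)}$. For $\rho=(\log D)^{1/4-\delta}$ and large $n$, it approximates $\chi$ within $n/2^{(\log n)^{3/4+\delta/2}}$. The two cited results complete the proof. \qed

\end{document}
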